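# Sharp Complexity Thresholds for Anonymizing Transaction Databases by Item Suppression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how hard it is to make a transaction database (h,k,p)-coherent by suppressing few of its m public items. Xu, Wang, Fu and Yu proved that the exact problem is NP-hard. We fix any nontrivial h and k and let the attacker's power p be part of the input. We show that approximating the information loss within m^{1−ε}, and hence within p^{1−ε}, is Σ₂ᵖ-hard. In contrast, a randomized algorithm with an NP oracle achieves the ratio ⌈p/c⌉ for every constant c. We also locate where the hardness begins, for databases with at most m^{log m} transactions. Consider telling apart "suppressing m^a items suffices" from "fewer than m^b items can be kept", for fixed 0<a,b<1. If only identities are protected (h=1), this takes polynomial time for b≤1/2, is coNP-complete for b>1/2 and a+2b<2, and is Σ₂ᵖ-complete for a+2b>2. If private items are also protected (h<1), it is coNP-complete for a+b<1 and Σ₂ᵖ-complete for a+b>1.

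**Categories and Subject Descriptors:** H.2.8 [Database Applications]; F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

**Keywords:** Coherence, item suppression, hardness of approximation, polynomial hierarchy

## 1. INTRODUCTION

### 1.1 Motivations

A few purchases or query terms can single out a person's record in a published database. Xu, Wang, Fu and Yu [1] introduced *(h,k,p)-coherence* to prevent this. Any combination of at most p public items that occurs at all must occur in at least k transactions, and no private item may occur in more than a fraction h of those transactions. A combination that breaks this rule is a *mole*. The publisher removes moles by suppressing public items from the whole database.

Theorem 2 of [1] states that minimizing the number of suppressed items is NP-hard for k=p=2. This leaves two natural questions.

**Example 1** A publisher has a good SAT or integer programming solver and is willing to treat NP-hard problems as solvable. Can a polynomial number of solver calls find a nearly optimal suppression? ■

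**Example 2** A database with m public items can be made coherent by suppressing only √m of them. The publisher would settle for a coherent release that keeps m^{0.5}, m^{0.7} or m^{0.8} items. How hard are these modest goals? ■

For constant p, the moles can be listed in polynomial time. The problem is then vertex cover in a hypergraph with edges of size at most p. Its decision version is in NP, and it has the standard p-approximation. For hypergraph vertex cover that ratio is optimal under the Unique Games Conjecture [5], and recent preprints prove the matching NP-hardness for p≥4 [6] and p=2 [7]. Such results concern explicitly listed hypergraphs, which an NP oracle solves exactly. To go beyond them, p must grow.

The case h=1 is the privacy condition of k^m-anonymity [2]. Work on relational tables treats cell suppression [3] and the masking of quasi-identifiers [4], under different constraints.

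Two lines of work are closest to ours. Grüne and Wulf [8] proved that blocking all small hitting sets with the fewest elements is Σ₂ᵖ-complete. For k=2, the moles inside one transaction are the small hitting sets of a set system, so *exact* Σ₂ᵖ-hardness can be derived from their theorem. Umans [9] introduced dispersers as a tool for Σ₂ᵖ-hardness of approximation, for problems such as succinct set cover, and the ratios were strengthened in [10]. We use that idea. These works do not determine which gaps between suppressed and retained items are hard for a transaction database.

### 1.2 Contributions

Throughout, h and k are fixed and p is part of the input.

**Contribution 1** We classify the problem of distinguishing databases where suppressing m^a items suffices from databases where fewer than m^b items can be kept (Theorem 1). For databases with at most m^{log m} transactions, the result is Table 1. On the two dividing lines, we prove that the problem is coNP-hard and is not Σ₂ᵖ-hard unless the polynomial hierarchy collapses. The theorem also covers every bound p≤m^γ on the attacker.

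**Table 1. Complexity when p is unrestricted**

| | Polynomial time | coNP-complete | Σ₂ᵖ-complete |
|---|---|---|---|
| h=1, k≥2 | b≤1/2 | b>1/2 and a+2b<2 | a+2b>2 |
| 0<h<1, k≥1 | – | a+b<1 | a+b>1 |

For h=1, the three goals of Example 2 fall in the three different columns.

**Contribution 2** We answer Example 1. Approximation within m^{1−ε} or p^{1−ε} is Σ₂ᵖ-hard under both loss metrics of [1] (Corollary 1). On the other hand, an NP oracle and randomness improve the ratio p by any constant factor (Theorem 2). So the lower bound cannot be raised to Ω(p) unless the hierarchy collapses.

Section 2 states the results. Section 3 gives the algorithms, Section 4 gives the reductions, and Section 5 concludes.

## 2. PROBLEM STATEMENTS

A database D is a nonempty list of n transactions, each a set of public and private items. Let I be the set of public items and let m=|I|. We assume 1≤p≤m. Sup(β) is the number of transactions that contain the itemset β. Logarithms have base 2, and [L]={0,…,L−1}.

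### 2.1 Coherence

Fix a rational h∈(0,1] and an integer k≥1 with (h,k)≠(1,1). The excluded cases h=0 and (h,k)=(1,1) add nothing new: the first allows no private item to occur, and the second imposes no condition.

**Definition 1** [1] A set β⊆I with |β|≤p and Sup(β)>0 is a *mole* if Sup(β)<k, or if Sup(β∪{e})>h·Sup(β) for some private item e. D is *(h,k,p)-coherent* if it has no mole. ■

As in [1], we assume that the empty set is not a mole, since otherwise no solution exists.

### 2.2 Item Suppression/Information Loss

A *cohesion* is a coherent database obtained by deleting a set S⊆I from all transactions. Its loss IL(S) is the sum of the positive integer losses IL(e) over e∈S. The two metrics singled out in [1] are IL(e)=1 and IL(e)=Sup(e). OPT denotes the least loss of a cohesion.

Call R⊆I *safe* if it contains no mole. Suppression does not change the support of the remaining itemsets, so suppressing S gives a cohesion exactly when I∖S is safe. Whether a given set is a mole can be tested in polynomial time.

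### 2.3 Problem and Results

**Definition 2** Fix rationals a,b∈(0,1) and γ∈(0,1]. An instance of GAP(a,b,γ) is a pair (D,p) with p≤m^γ and n≤m^{log m}. The task is to distinguish two cases.

- YES: some cohesion suppresses at most m^a items.
- NO: every cohesion keeps fewer than m^b public items. ■

We only consider m above a suitable constant, so the cases are disjoint. Complexity classes refer to promise problems. All reductions are deterministic polynomial-time many-one reductions. ZPP^NP means zero-error expected polynomial time with an NP oracle.

The complexity is governed by the exponent

ρ = min(γ, 2b−1) if h=1, and ρ = min(γ, b) if h<1.

**Theorem 1** For GAP(a,b,γ), the following hold.

1. If ρ≤0, it is solvable in polynomial time.
2. If 0<ρ<1−a, it is coNP-complete. Up to a polynomial factor, it is solvable in time 2^{O(m^ρ log m)}. Under the Exponential Time Hypothesis [19], it is not solvable in time 2^{O(m^{ρ−ε})} times a polynomial, for any ε>0.
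3. If ρ=1−a, it is coNP-hard and lies in ZPP^NP.
4. If ρ>1−a, it is Σ₂ᵖ-complete.

In cases 1 and 2, the algorithm finds a cohesion keeping at least m^b public items on every YES instance. The lower bounds hold even when n=m^{O(1)}, all public items have the same support, and there is at most one private item (none if h=1).

**Corollary 1** Let IL(e)=1 or IL(e)=Sup(e). Deciding whether OPT is at most a given bound is Σ₂ᵖ-complete. For every ε∈(0,1), approximating OPT within m^{1−ε} or p^{1−ε} is Σ₂ᵖ-hard.

*Proof:* For membership, guess S and check universally that no β⊆I∖S is a mole. For hardness, we may assume ε is rational. Take γ=1, a=ε/2 and b=1−ε/8, so that ρ≥1−ε/4>1−a. YES instances need at most m^{ε/2} suppressed items and NO instances need at least m/2. Equal supports make the two metrics proportional. Finally, p≤m. ■

**Theorem 2** For arbitrary databases and losses and every integer 1≤q≤p, a zero-error randomized algorithm with an NP oracle finds a cohesion of loss at most q·OPT. Its expected time is polynomial in the input length and (m+1)^{p/q}. In particular, for every constant c≥1 the ratio ⌈p/c⌉ takes expected polynomial time.

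## 3. ALGORITHMS

We first show that every large set of items in a NO instance contains a short mole. Many disjoint moles then rule out the YES case.

### 3.1 Identifying Short Moles

Let r=⌈m^b⌉. We may assume r≤m/4.

**Lemma 1** There is an integer d=O(m^ρ+log²m) with the following property. Given V⊆I with |V|≥m/2, we can find either a safe set of at least r items or a mole in V with at most d items. The time is polynomial if ρ≤0, and is 2^{O(m^ρ log m)} times a polynomial otherwise.

*Proof:* Suppose first that h<1 or ρ=γ. Then min(p,r)≤⌈m^ρ⌉. Take any r-subset R of V and test all its subsets of size at most p. If none is a mole, R is safe.

In the remaining case, h=1 and ρ=2b−1. For each choice of k transactions, form the set of public items common to them. This gives a family 𝓕 of at most n^k sets. Each of them is safe because h=1. If one has at least r items, return it.

Otherwise, start from R=∅ and add r items of V one at a time, each time minimizing

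Pot(R) = Σ_{F∈𝓕} 2^{|F∩R|}.

At each step at least m/4 items are available, and each F contains fewer than r of them. A random available item would multiply Pot by at most 1+4r/m in expectation, so the greedy choice does at least as well. At the end,

Pot(R) ≤ n^k·exp(4r²/m) = n^k·exp(O(m^ρ)).

Suppose R contains a mole, and let β⊆R be an inclusion-minimal one. It is nonempty. For v∈β, the set β∖{v} has positive support and is not a mole, so its support is at least k. It therefore lies in F∩R for some F∈𝓕.

Thus β is a subset of some F∩R together with one more item of R. There are at most r·Pot(R) such candidates, each of size at most 1+log Pot(R)=O(m^ρ+log²m). We test them all. If none is a mole, R is safe. ■

### 3.2 Collecting Disjoint Moles

```
1. V := I;
2. repeat ⌊m^a⌋+1 times
3.     apply Lemma 1 to V;
4.     if it returns a safe set then output that set and stop with YES;
5.     else remove the items of the returned mole from V;
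6. stop with NO;
```
**Figure 1. Collecting disjoint moles**

*Proof of the upper bounds in Theorem 1(1) and 1(2):* Here ρ<1−a, so (⌊m^a⌋+1)d≤m/2 for large m. Hence |V|≥m/2 throughout Figure 1.

A safe set of r items excludes the NO case. If Line 6 is reached, we have more than m^a disjoint moles. A cohesion must suppress an item of each, which excludes the YES case. On a NO instance these moles are always found, and they form a certificate that can be checked in polynomial time. So the problem is in coNP. The time bounds follow from Lemma 1. ■

### 3.3 Eliminating Moles with an Oracle

The next algorithm adds violated constraints one at a time, as in implicit hitting set algorithms [11]. It samples solutions consistent with the constraints seen so far, an idea from [12][13].

We use the theorem of Bellare, Goldreich and Petrank [14]: for every NP relation, an exactly uniform witness of an instance that has one can be generated in expected polynomial time with an NP oracle.

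For a budget B and a list K of moles, let 𝓢 be the family of all S⊆I that have IL(S)≤B and meet every mole in K.

```
1. K := empty list;
2. while 𝓢 is nonempty do
3.     draw S_1,…,S_q independently and uniformly from 𝓢;
4.     use the oracle to look for a mole disjoint from S_1 ∪ … ∪ S_q;
5.     if there is none then return S_1 ∪ … ∪ S_q else add it to K;
6. report OPT > B;
```
**Figure 2. Suppressing a union of samples**

*Proof of Theorem 2:* A set returned on Line 5 gives a cohesion of loss at most qB. The report on Line 6 is correct because the suppressed set of any cohesion of loss at most B stays in 𝓢.

There are at most μ=(m+1)^p moles. Put λ=(2μ)^{−1/q}. In a given round, call a mole *weak* if less than a fraction λ of 𝓢 is disjoint from it. The probability that some weak mole is disjoint from all q samples is at most μλ^q=1/2.

So, whatever the history, a round either returns or removes at least a fraction λ of 𝓢 with probability at least 1/2. Initially |𝓢|≤2^m, and ⌈m/λ⌉ such removals leave 𝓢 empty. The number of rounds is therefore dominated by a sum of ⌈m/λ⌉ independent geometric variables of mean 2. Each round takes expected time polynomial in the input and |K|, which gives the stated bound.

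Finally, search for B by bisection. Maintain integers lo<OPT and hi, together with a cohesion of loss at most q·hi. Start from lo=−1 and hi=IL(I), with all public items suppressed. When hi=lo+1 we have hi≤OPT. ■

*Proof of the upper bounds in Theorem 1(3) and 1(4):* Membership in Σ₂ᵖ follows by guessing S and checking all β universally.

Now let ρ=1−a. Then d·m^a=O(m), so some constant c≥1 satisfies d·m^a/c≤m/4. Run Theorem 2 with unit losses, attacker power p′=min(p,d), and q=⌈p′/c⌉.

A cohesion for power p is also one for power p′. So on a YES instance the output suppresses at most q·m^a≤m/4+m^a≤m/2 items. On a NO instance, Lemma 1 shows that every set of at least m/2 items contains a mole of size at most p′, so the output suppresses more than m/2 items. ■

## 4. HARDNESS

The difficulty is that a NO instance must contain a mole inside *every* set of m^b items. No fixed item can have an essential part in the reduction, since it may be suppressed.

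Section 4.1 builds a formula that either accepts every tuple of distinct items or can be blocked by a small set. Section 4.2 lets a constant number of retained items decide which items stand for the literals of that formula. Sections 4.3 and 4.4 turn this into transactions.

### 4.1 Formulas on Tuples

**Definition 3** Let L be a power of two. A *tuple formula* over [L] with s *slots* is a 3CNF formula Ψ with designated variables z_{j,i}, for 1≤j≤s and 1≤i≤log L. It *accepts* (v_1,…,v_s)∈[L]^s if it is satisfiable when each z_{j,i} is set to the i-th bit of v_j.

Ψ is *full* if it accepts every tuple with distinct entries. A set S⊆[L] *blocks* Ψ if every accepted tuple has an entry in S. ■

We allow s=0. In that case Ψ is full if it is satisfiable, and is blocked by ∅ otherwise.

We reduce from the Σ₂ᵖ-complete problem of deciding Φ=∃x∀y φ(x,y). By adding unused variables, we assume that x,y∈{0,1}^ν, that φ has size at most ν, and that ν is large.

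The following is the extractor theorem of Guruswami, Umans and Vadhan, with error 1/4, stated in the weaker form we need.

**Fact 1** [15] For every α∈(0,1) and all integers 1≤κ≤N, there is a map E:{0,1}^N×[Δ]→[M], computable in time polynomial in N, with Δ≤(2N)^{O_α(1)} and M≥2^{(1−α)κ}, such that |E(X×[Δ])|≥3M/4 whenever |X|≥2^κ.

**Lemma 2** For every δ∈(0,1) there is a constant c₀≥1 with the following property. Given Φ and powers of two s, L with ν^{c₀}≤s≤L≤2^ν, we can construct, in time polynomial in L, a tuple formula Ψ over [L] with s slots and at most s^{1+δ} variables such that:

(a) if Φ is true, some set of at most L·s^{δ−1} elements blocks Ψ;

(b) if Φ is false, Ψ is full.

*Proof:* We link prefixes of x to elements of [L] through common extractor outputs, as in the expander construction of [16].

Apply Fact 1 with α=δ/2, N=ν+1 and κ=log s. Taking |X|=s shows that M≤2sΔ. Encode the binary strings of length at most ν injectively in {0,1}^N, and do the same for [L]. For an object u of either kind, let Γ(u)={E(u,j): j∈[Δ]}.

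Call an element of [M] *heavy* if it belongs to Γ(v) for more than 4LΔ/M elements v∈[L], and *light* otherwise. Fewer than M/4 elements are heavy, and we can list them in time polynomial in L.

For a tuple A∈[L]^s, let Z(A) be the set of light elements in the sets Γ(v), over the entries v of A. A string *survives* if Γ(u)∩Z(A)=∅ for every nonempty prefix u of it, including the string itself.

Consider a verifier that receives A and strings y_1,…,y_s∈{0,1}^ν.

1. For j=1,…,ν, it computes the survivors of length j by extending those of length j−1. It rejects if some length has s or more survivors.
2. It lists the survivors of length ν in increasing order as x_1,…,x_t. It accepts if φ(x_i,y_i) is false for every i≤t.

We let Ψ express that the verifier accepts.

*Size.* The verifier is given the list of heavy elements. It computes Z(A) by sorting sΔ values and merging them with that list. At each length it forms at most 2sΔ pairs consisting of a candidate string u and an element of Γ(u). It sorts them by element, merges with Z(A), and sorts them back by candidate.

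With merge sort, all this takes T=s·ν^{O_δ(1)} steps on a multitape Turing machine. Such a computation has an efficiently constructible circuit of size O(T log T) [17]. Hardwire φ and the heavy list, and convert the circuit to 3CNF with one variable per input and gate. This gives s·ν^{O_δ(1)} variables, which is at most s^{1+δ} for large c₀.

*(a)* Let x* satisfy φ(x*,y) for all y. Let S contain every v∈[L] for which Γ(v) shares a light element with Γ(u) for some nonempty prefix u of x*. For large c₀,

|S| ≤ νΔ·4LΔ/M ≤ 4νΔ²·L·s^{δ/2−1} ≤ L·s^{δ−1}.

If A has no entry in S, then x* survives, and the verifier rejects in step 1 or step 2. So S blocks Ψ.

*(b)* Let A have s distinct entries. By Fact 1, |Z(A)|>3M/4−M/4=M/2. If s strings of one length survived, their sets Γ would cover at least 3M/4 elements outside Z(A), which is impossible. So step 1 does not reject. Since Φ is false, each x_i has a y_i that falsifies φ. Hence A is accepted. ■

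### 4.2 Assigning Roles to Items

We use the independent-source extractor of Barak, Impagliazzo and Wigderson.

**Fact 2** [18] For every ζ∈(0,1) there is a constant ℓ₀ with the following property. For powers of two m there is a polynomial-time map Ext:[m]^{ℓ₀}→[m]. If its arguments are independent and each is uniform on a set of at least m^ζ elements, then its output is within statistical distance m^{−Ω(1)} of uniform.

**Lemma 3** For every η∈(0,1) there is a constant ℓ≥2 with the following property. Given a large power of two m and 1≤g≤m, we can compute, in time polynomial in m, a map f_σ:[m]→[g] for each ℓ-subset σ of [m]. For all X,Y⊆[m] with |X|≥g·m^η and |Y|≥m^η, some σ⊆Y satisfies f_σ(X)=[g].

We call σ a *key*.

*Proof:* Identify [m] with the field of m elements. Fix a map π:[m]→[g] whose fibers all have size at least ⌊m/g⌋≥m/(2g). Let c be an even integer with cη≥4, and let Q be a uniformly random polynomial of degree less than c. The values of Q are uniform and c-wise independent.

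For i∈[g], let H count the v∈X with π(Q(v))=i. Its mean λ is at least m^η/2≥1. Expand E[(H−λ)^c] as a sum over c-tuples from X. A term vanishes unless each of its indices occurs at least twice. Each pattern of repetitions with j≤c/2 distinct indices contributes at most λ^j. Hence E[(H−λ)^c]=O(λ^{c/2}), and

Pr[H=0] = O(λ^{−c/2}) = O(m^{−2}).

By a union bound, π∘Q maps X onto [g] with probability 1−O(1/m).

Take ℓ₀ from Fact 2 with ζ=η/2, and put ℓ=cℓ₀. To define f_σ, list σ in increasing order and cut the list into c groups of ℓ₀ elements. Apply Ext to each group, use the c outputs as the coefficients of Q, and set f_σ=π∘Q.

Given Y, choose subsets Y_1,…,Y_ℓ of size ⌊|Y|/ℓ⌋≥m^{η/2}, each lying entirely below the next. Form σ by drawing one element independently from each. The coefficients are then within distance o(1) of uniform, so f_σ(X)=[g] with positive probability. ■

### 4.3 From Formulas to Constraints

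Let Ψ have s slots and w variables. Its *roles* are its s slots and its 2w literals, and we identify them with [g] for g=s+2w. The public items will be I=[m]. The *name* of an item v is v mod L.

Given W⊆I and a map f:I→[g], the *class* of a role is the set of items of W mapped to it. The family 𝒞(W,f) of *constraints* consists of the following subsets of W.

- (C1) The class of each slot, and for each variable the union of the classes of its two literals.
- (C2) For each clause, the union of the classes of its literals.
- (C3) For each slot j, position i and bit t: the class of the literal "z_{j,i}=t", together with the items in the class of slot j whose name does not have t as its i-th bit.

**Lemma 4**

(a) Suppose S blocks Ψ. If β meets every constraint and |β∩W|≤s+w, then β contains an item whose name is in S.

(b) Suppose Ψ is full, the items of W have distinct names, and R meets every class. Then some β₀⊆R∩W of size s+w meets every constraint.

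*Proof:* (a) The s+w sets in (C1) are disjoint, so β has exactly one item in each. It thus selects an item for each slot and a literal for each variable. By (C2), the literals satisfy Ψ. If the name of the item in slot j has i-th bit t, then that item is not in the constraint (C3) for (j,i,t), so the literal "z_{j,i}=t" is selected. The names of the slot items therefore form an accepted tuple, and one of them is in S.

(b) Choose an item of R from each slot class. Their names are distinct, so Ψ has a satisfying assignment that spells these names. Add one item of R from the class of each true literal. The resulting set meets (C1) and (C2). It meets each set in (C3) through either the slot item or the literal. ■

### 4.4 From Constraints to Transactions

Assume ρ>0 and fix θ∈(0,ρ). Put η=(ρ−θ)/2 and take ℓ from Lemma 3. Let m be a large power of two. If h=1, let L be the power of two in (m^b/4, m^b/2]. If h<1, let L=m.

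**Lemma 5** Let Ψ be a tuple formula over [L] with s slots and w variables, where ℓ<s+w≤m^θ. In time polynomial in m, we can construct (D,p) with p≤m^γ, n=m^{O(1)}, and m public items of equal support, such that:

(a) if S blocks Ψ, suppressing the m|S|/L items with names in S gives a cohesion;

(b) if Ψ is full, every R⊆I with |R|≥m^b contains a mole.

D has no private item if h=1, and one if h<1.

*Proof:* Set p=s+w+ℓ and g=s+2w, and compute the maps f_σ. Since θ+η<ρ≤min(γ,b), for large m we have

p ≤ m^γ and m^η ≤ g·m^η ≤ m^ρ/4 ≤ m^b/4.  (1)

In both cases below, we finish by adding transactions consisting of a single public item until all public items have the same support, which is at least k. This padding affects only itemsets of size at most one.

**Case h=1.** Here k≥2. Cut I into m/L consecutive blocks of size L. For every block W and every key σ⊆I∖W, add:

- one *target* transaction W∪σ;
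- k copies of the *decoy* (W∪σ)∖C, for each C∈𝒞(W,f_σ) and for each C={v} with v∈σ.

After padding, no itemset of size at most one is a mole.

*(a)* Every decoy lies in a target, so a mole β lies in some target W∪σ. Its support is less than k, so it lies in none of that target's decoys. Thus β contains σ and meets every constraint of 𝒞(W,f_σ). Also |β∩W|≤p−ℓ=s+w. By Lemma 4(a), β contains a suppressed item.

*(b)* By averaging, some block W satisfies

|R∩W| ≥ m^b·L/m > m^{2b−1}/4 ≥ m^ρ/4.

Also |R∖W|≥m^b/2. By (1) and Lemma 3, there is a key σ⊆R∖W with f_σ(R∩W)=[g]. Take β₀ from Lemma 4(b), and put β=β₀∪σ⊆R. Then |β|=p.

Suppose β lies in a target W′∪σ′. Since |β₀|>ℓ, some item of β₀ is in W′, so W′=W. Then σ⊆σ′, so σ′=σ. Hence only the transactions made for (W,σ) can contain β. None of the decoys among them does. So Sup(β)=1<k, and β is a mole.

**Case h<1.** Write h=u/(u+u′) with positive integers u and u′, and let e be the private item. For T⊆I, a *positive packet* on T consists of u transactions T∪{e}, and a *negative packet* consists of u′ transactions T. Suppose β lies in i positive and j negative packets, with i+j>0. Then the fraction of its transactions that contain e is ui/(ui+u′j), which exceeds h exactly when i>j.

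For C⊆I, let A_C(β) be 1 if β∩C=∅, and 0 otherwise. A packet on I∖C contributes ±A_C(β) to i−j. Also A_C·A_{C′}=A_{C∪C′}.

For a key σ, let W_σ={v: v>max σ} and B_σ={v: v<max σ}∖σ. The function

K_σ = A_{B_σ}·Π_{v∈σ}(1−A_{{v}})

equals 1 if σ consists of the ℓ smallest items of β, and 0 otherwise. Define

G(β) = Σ_σ K_σ(β)·( p+1−|β| − (p+1)·Σ_{C∈𝒞(W_σ,f_σ)} A_C(β) ).

Substitute |β|=Σ_{v∈I}(1−A_{{v}}(β)) and expand. Since ℓ is constant, G becomes a sum of m^{O(1)} terms of the form ±A_C, with repetitions. For each term, add a packet of that sign on I∖C. Also add k positive and k negative packets on I. Now every public itemset has support at least k, and i−j=G(β).

If |β|<ℓ, then G(β)=0 and β is not a mole. The padding does not change this, since it adds no occurrence of e. If |β|≥ℓ, let σ be its ℓ smallest items. Then G(β)>0 exactly when |β|≤p and β meets every constraint of 𝒞(W_σ,f_σ). These sets are therefore the moles.

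*(a)* A mole has |β∩W_σ|=|β|−ℓ≤s+w, so Lemma 4(a) applies.

*(b)* Let Y be the ⌊|R|/2⌋ smallest items of R, and let X=R∖Y. Both have at least m^b/4 items. By (1) and Lemma 3, some key σ⊆Y has f_σ(X)=[g]. Since X⊆W_σ, Lemma 4(b) gives a set β₀⊆R∩W_σ of size s+w that meets every constraint. Then β₀∪σ is a mole inside R. ■

### 4.5 Completing the Proof

*Proof of the lower bounds in Theorem 1(2) and 1(3):* Fix a rational θ∈(0,ρ). Take any 3CNF formula Ψ with a large number w of variables, and view it as a tuple formula with s=0. Let m be the least power of two with m^θ≥w, and apply Lemma 5.

If Ψ is unsatisfiable, D is already coherent, so it is a YES instance. If Ψ is satisfiable, it is a NO instance. This proves coNP-hardness.

Given ε>0, choose θ>ρ−ε. Since m=O(w^{1/θ}), an algorithm with time 2^{O(m^{ρ−ε})} times a polynomial would solve 3SAT in time 2^{o(w)}. This contradicts the Exponential Time Hypothesis. ■

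*Proof of the lower bound in Theorem 1(4):* Since ρ>1−a, we can fix rationals τ,δ,θ∈(0,1) with

1−a < τ(1−δ) < τ(1+δ) < θ < ρ.

Take c₀ from Lemma 2. Given Φ, let m be the least power of two with m^τ≥2ν^{c₀}, and let s be the largest power of two not exceeding m^τ. Then m is polynomial in ν, and s>m^τ/2≥ν^{c₀}. Choose L as in Section 4.4. Because τ<b, we have s≤L≤2^ν for large ν.

Lemma 2 gives a tuple formula with ℓ<s+w≤2s^{1+δ}≤m^θ. Apply Lemma 5 to it. If Φ is true, some cohesion suppresses at most

m·s^{δ−1} ≤ 2m^{1−τ(1−δ)} ≤ m^a

items, so we have a YES instance. If Φ is false, the formula is full and we have a NO instance. ■

## 5. CONCLUSION AND FUTURE WORK

For fixed h and k, with p in the input, the NP-hardness theorem of [1] strengthens to Σ₂ᵖ-hardness of approximation within m^{1−ε}. Unless the polynomial hierarchy collapses, polynomially many calls to an NP solver do not overcome this.

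For databases with at most m^{log m} transactions, the hard region is determined by one comparison. The NO case forces moles of size about m^ρ, and Σ₂ᵖ-hardness begins when m^a disjoint moles of that size no longer fit among the m items.

Three questions remain. We have not identified a class for which the problem is complete on the line ρ=1−a. Our upper bounds for h=1 use that k is constant, and the thresholds may move when k grows. Finally, we do not know whether Theorem 2 can be made deterministic.

## 6. REFERENCES

[1] Y. Xu, K. Wang, A. W.-C. Fu and P. S. Yu. Anonymizing Transaction Databases for Publication. KDD 2008.

[2] M. Terrovitis, N. Mamoulis and P. Kalnis. Local and Global Recoding Methods for Anonymizing Set-valued Data. VLDB Journal, 2011.

[3] A. Meyerson and R. Williams. On the Complexity of Optimal K-Anonymity. PODS 2004.

[4] R. Motwani and Y. Xu. Efficient Algorithms for Masking and Finding Quasi-Identifiers. Workshop paper, 2008.

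[5] S. Khot and O. Regev. Vertex Cover Might Be Hard to Approximate to within 2−ε. JCSS, 2008.

[6] Karthik C. S. and D. Minzer. Improved Multilayered PCPs and Hypergraph Vertex Cover. arXiv:2609.06775, 2026.

[7] OpenAI. The Factor-Two Hardness Threshold for Vertex Cover. Preprint, github.com/openai/math, 2026.

[8] C. Grüne and L. Wulf. The Complexity of Blocking All Solutions. arXiv:2502.05348, 2025.

[9] C. Umans. Hardness of Approximating Σ₂ᵖ Minimization Problems. FOCS 1999.

[10] A. Ta-Shma, C. Umans and D. Zuckerman. Lossless Condensers, Unbalanced Expanders, and Extractors. Combinatorica, 2007.

[11] K. Chandrasekaran, R. Karp, E. Moreno-Centeno and S. Vempala. Algorithms for Implicit Hitting Set Problems. SODA 2011.

[12] N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan and C. Tamon. Oracles and Queries That Are Sufficient for Exact Learning. JCSS, 1996.

[13] J.-Y. Cai. S₂ᵖ ⊆ ZPP^NP. JCSS, 2007.

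[14] M. Bellare, O. Goldreich and E. Petrank. Uniform Generation of NP-Witnesses Using an NP-Oracle. Information and Computation, 2000.

[15] V. Guruswami, C. Umans and S. Vadhan. Unbalanced Expanders and Randomness Extractors from Parvaresh–Vardy Codes. JACM, 56(4), 2009.

[16] A. Wigderson and D. Zuckerman. Expanders That Beat the Eigenvalue Bound: Explicit Construction and Applications. Combinatorica, 1999.

[17] N. Pippenger and M. J. Fischer. Relations Among Complexity Measures. JACM, 1979.

[18] B. Barak, R. Impagliazzo and A. Wigderson. Extracting Randomness Using Few Independent Sources. SIAM Journal on Computing, 2006.

[19] R. Impagliazzo and R. Paturi. On the Complexity of k-SAT. JCSS, 2001.
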